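# Second-order optimality conditions via copositivity: short direct proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a KKT point of a finite-dimensional problem with $C^2$ data, strict copositivity of the Hessian of the Lagrangian on the reduced polyhedral tangent cone forces quadratic growth. Under Bomze's reflected Abadie constraint qualification for the subproblem determined by the multipliers, local optimality forces copositivity. We prove this theorem directly. The simplification is in the sufficient condition: the minimum of one explicit function over the unit sphere replaces the usual indirect argument with sequences, and also supplies a growth constant. For quadratic problems over polyhedra, one inequality gives the sufficient conditions for both local and strict local optimality, with the best growth constant and an explicit radius. Finally, we derive Martínez' theorem, that a quadratic function on a Euclidean ball has at most one local non-global minimizer, by counting critical points on a circle.

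**Key words:** copositive matrices, quadratic growth, constraint qualification, quadratic optimization, trust region problem

## 1 Local optimality in smooth nonlinear optimization

### 1.1 Cones and the constraint qualification

Consider the problem

$$\min_{x\in M} f(x),\qquad M=\{x\in\mathbb R^n:\ g_i(x)\le 0\ (1\le i\le m),\ \ h_j(x)=0\ (1\le j\le q)\},$$

where all functions are twice continuously differentiable. Vectors carry the Euclidean norm and matrices the spectral norm. A symmetric matrix $A$ is *copositive* on a cone $K$ if $v^\top Av\ge0$ on $K$, and *strictly copositive* on $K$ if $v^\top Av>0$ on $K\setminus\{0\}$.

Throughout Section 1, $\bar x\in M$ is a KKT point with multipliers $\bar u$, and $I=\{i: g_i(\bar x)=0\}$. This means that $\bar u_i\ge 0$ for $i\in I$, that $\bar u_i=0$ for the other inequality constraints, and that the Lagrangian

$$L=f+\sum_{i=1}^m\bar u_i g_i+\sum_{j=1}^q\bar u_{m+j}h_j$$

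satisfies $\nabla L(\bar x)=0$. We write $Q=D^2L(\bar x)$.

**Definition 1.1** The *polyhedral tangent cone* and the *reduced polyhedral tangent cone* at $\bar x$ are

$$\Gamma=\{v:\ v^\top\nabla g_i(\bar x)\le0\ (i\in I),\ \ v^\top\nabla h_j(\bar x)=0\ (1\le j\le q)\},\qquad \Gamma_0=\Gamma\cap\nabla f(\bar x)^\perp .$$

Put $M_{\bar u}=\{x\in M: g_i(x)=0\text{ whenever }\bar u_i>0\}$. Its *tangent cone* $T$ at $\bar x$ consists of all limits $v=\lim v_k$ such that $\bar x+t_kv_k\in M_{\bar u}$ for some $t_k\searrow0$. The set $M_{\bar u}$ satisfies the *reflected Abadie constraint qualification (RACQ)* at $\bar x$ if

$$\Gamma_0\subseteq T\cup(-T).$$

The KKT conditions give

$$v^\top\nabla f(\bar x)=-\sum_{i\in I}\bar u_i\,v^\top\nabla g_i(\bar x)\ \ge\ 0\qquad\text{for all }v\in\Gamma. \tag{1}$$

Equality holds exactly if $v\perp\nabla g_i(\bar x)$ whenever $\bar u_i>0$. So $\Gamma_0$ is the polyhedral tangent cone of $M_{\bar u}$, and the condition above is the one introduced by Bomze [2, Definition 1.1(e) and Remark 1.2].

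### 1.2 The second-order conditions

The following result is the main theorem of [2], where it is Theorem 1.1. Part (a) is classical; see McCormick [12]. Versions of (b) under Abadie-type assumptions are due to Borwein [4] and to Andreani, Behling, Haeser and Silva [1].

The shortest earlier proofs of (a) known to us suppose that growth fails along a sequence and analyze a limit direction; see [2], [13, Theorem 12.6] and, in a more abstract setting, [5]. We argue instead as in the second-derivative test of elementary calculus. Two older ideas are close to this. Treating nearly critical directions to second order, and all others to first order, goes back at least to Maurer and Zowe [11]; compare the approximate critical cone in [3, Theorem 3.63]. Merging objective and constraints into one maximum is familiar from Ioffe's reduction [8].

**Theorem 1.1** *Let $\bar x$ be a KKT point with multipliers $\bar u$.*

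*(a) If $Q$ is strictly copositive on $\Gamma_0$, then there are $\varepsilon,\rho>0$ such that*

$$f(x)\ge f(\bar x)+\rho\|x-\bar x\|^2\qquad\text{for all }x\in M\text{ with }\|x-\bar x\|<\varepsilon .$$

*In particular, $\bar x$ is a strict local minimizer of $f$ over $M$.*

*(b) If $\bar x$ is a local minimizer of $f$ over $M$ and $M_{\bar u}$ satisfies RACQ at $\bar x$, then $Q$ is copositive on $\Gamma_0$.*

**Proof.** Translate so that $\bar x=0$ and $f(0)=0$. Then $L(x)=\frac12x^\top Qx+o(\|x\|^2)$.

(a) Let $\varphi$ range over the functions $f$, $g_i$ $(i\in I)$ and $\pm h_j$, all of which vanish at $0$. Put

$$\psi(v)=\max\Big\{\tfrac12v^\top Qv,\ \max_\varphi v^\top\nabla\varphi(0)\Big\},\qquad\|v\|=1 .$$

The first entry is positive for $v\in\Gamma_0$, by hypothesis. The second is positive for $v\notin\Gamma_0$, by (1) and the definition of $\Gamma$. So the continuous function $\psi$ has a minimum $2\rho>0$ on the unit sphere. By Taylor's formula, applied to each entry, there is an $\varepsilon\in(0,1]$ such that

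$$\max\Big\{\frac{L(x)}{\|x\|^2},\ \max_\varphi\frac{\varphi(x)}{\|x\|}\Big\}=\psi\Big(\frac{x}{\|x\|}\Big)+o(1)\ \ge\ \rho\qquad\text{for }0<\|x\|<\varepsilon . \tag{2}$$

If $x\in M$, the entries coming from constraints are nonpositive. Hence $f(x)\ge\rho\|x\|\ge\rho\|x\|^2$ or $f(x)\ge L(x)\ge\rho\|x\|^2$.

(b) We have $L=f$ on $M_{\bar u}$. So for $v\in T$, with $t_k,v_k$ as in Definition 1.1,

$$\tfrac12v^\top Qv=\lim_k\frac{L(t_kv_k)}{t_k^2}=\lim_k\frac{f(t_kv_k)}{t_k^2}\ \ge\ 0 .$$

A quadratic form is even, so $Q$ is copositive on $T\cup(-T)\supseteq\Gamma_0$. □

**Remark 1.1** The indirect proof of (a) negates the claim, extracts a convergent subsequence of directions, and passes to the limit three times: in the constraints, in the objective, and in the Lagrangian. Here the single estimate (2) replaces these steps. It rests only on Taylor's formula and on the fact that a continuous function attains its minimum on the sphere. No tangent cone, enlarged critical cone or penalty parameter enters the proof of (a).

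The classical proof is already short, so the gain is more in structure than in length. Part (b) is the argument of [2] in direct form, and we claim no new idea for it.

**Remark 1.2** Unlike the indirect argument, this proof specifies its constants. We have $\rho=\frac12\min\psi$, and we may take any $\varepsilon\in(0,1]$ for which

$$\|D^2L(y)-Q\|\le2\rho\quad\text{and}\quad\max_\varphi\|\nabla\varphi(y)-\nabla\varphi(\bar x)\|\le\rho\qquad\text{whenever }\|y-\bar x\|<\varepsilon .$$

Indeed, Lagrange's form of the remainder then bounds the error in each entry of (2) by $\rho$.

### 1.3 Special case: quadratic objective and affine constraints

In this case copositivity characterizes local optimality, a result of Majthay [9] and Contesse [6]. Bomze [2, Lemma 1.2 and Theorem 1.2] added an explicit growth estimate in the strict case. His proof splits each direction into three parts, and refers to earlier work for the non-strict case.

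One inequality serves both cases. The distance estimate in its proof is an elementary instance of Hoffman's bound [7], and using such a bound to reach a nearby critical direction is a standard device; compare [3, Chapter 3]. Like [2], we use Minkowski's theorem that a polyhedral cone consists of the nonnegative combinations of finitely many vectors.

Let $c=\nabla f(\bar x)$, and let the unit vectors $r_1,\dots,r_k$ generate $\Gamma$. By (1), all $c^\top r_i$ are nonnegative. Put

$$\sigma=\min\{c^\top r_i:\ c^\top r_i>0\},$$

with $\sigma=\infty$ if this set is empty.

**Lemma 1.1** *If the symmetric matrix $A$ is copositive on $\Gamma_0$, then*

$$c^\top v+\tfrac12v^\top Av\ge0\qquad\text{for all }v\in\Gamma\text{ with }\|A\|\,\|v\|\le\sigma .$$

**Proof.** If $\sigma=\infty$, then $\Gamma=\Gamma_0$ and the claim is clear. Otherwise write $v=\sum_i\mu_ir_i$ with $\mu_i\ge0$. Deleting the terms with $c^\top r_i>0$ leaves a point of $\Gamma_0$, and the deleted coefficients sum to at most $c^\top v/\sigma$. So the point $z\in\Gamma_0$ nearest to $v$ satisfies $\|v-z\|\le c^\top v/\sigma$. Since $\Gamma_0$ is a cone, $z\perp v-z$, whence $\|z\|\le\|v\|$. Therefore

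$$v^\top Av\ \ge\ v^\top Av-z^\top Az=(v-z)^\top A(v+z)\ \ge\ -\frac{c^\top v}{\sigma}\cdot2\|A\|\,\|v\|\ \ge\ -2c^\top v .\qquad\square$$

**Theorem 1.2** *Let $f$ be quadratic and all constraints affine, so that $Q=D^2f$. Let $\bar x$ be a KKT point.*

*(a) $\bar x$ is a strict local minimizer if and only if $Q$ is strictly copositive on $\Gamma_0$.*

*(b) $\bar x$ is a local minimizer if and only if $Q$ is copositive on $\Gamma_0$.*

*(c) If $\delta\ge0$ and $v^\top Qv\ge\delta\|v\|^2$ on $\Gamma_0$, then*

$$f(x)\ge f(\bar x)+\tfrac\delta2\|x-\bar x\|^2\qquad\text{for all }x\in M\text{ with }\|Q-\delta I_n\|\,\|x-\bar x\|\le\sigma .$$

**Proof.** For $x\in M$ we have $v=x-\bar x\in\Gamma$ and

$$f(x)-f(\bar x)-\tfrac\delta2\|v\|^2=c^\top v+\tfrac12v^\top(Q-\delta I_n)v .$$

So (c) is Lemma 1.1 with $A=Q-\delta I_n$. Copositivity allows $\delta=0$, and strict copositivity allows some $\delta>0$ by compactness. This proves both "if" statements.

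Conversely, let $v\in\Gamma_0\setminus\{0\}$. For small $t>0$ the point $\bar x+tv$ is feasible, and

$$f(\bar x+tv)-f(\bar x)=\tfrac{t^2}2\,v^\top Qv . \tag{3}$$

This proves both "only if" statements. □

**Remark 1.3** Let $\Gamma_0\neq\{0\}$ and $\delta=\min\{v^\top Qv: v\in\Gamma_0,\ \|v\|=1\}>0$. By (3), the growth constant $\delta/2$ cannot be increased.

If $\Gamma_0=\Gamma$, the estimate holds on all of $M$, as in [2]. Otherwise [2] normalizes $\|c\|=1$ and obtains the constant $\delta/(2+\eta)$ within the radius $[4(1+\eta)^2\max\{\delta,\beta\}]^{-1}$, where $\eta=\sqrt{\sigma^{-2}-1}$ and $2\beta\ge\|Q\|$. Since $1/\sigma\le1+\eta$ and $\|Q-\delta I_n\|\le3\max\{\delta,\beta\}$, part (c) gives a constant at least as large within a larger radius.

## 2 The trust region problem

We turn to

$$\min\{f(x)=\tfrac12x^\top Qx+b^\top x:\ \|x\|\le1\}, \tag{4}$$

where $Q$ is now any symmetric matrix. The next theorem is due to Martínez [10]. His proof, which is followed in [2, Corollary 3.2 and Theorem 3.1], locates the multiplier relative to the two smallest eigenvalues of $Q$ and then determines the sign of the derivative of the secular function. Later refinements [14, 15] also work with that function.

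This analysis yields information on the multiplier which we do not recover. For the theorem itself, however, the classical bound on the number of zeros of a trigonometric polynomial is enough.

**Theorem 2.1** *Problem (4) has at most one local minimizer which is not global.*

**Proof.** Suppose that $y\ne z$ are two such points, and let $x$ be a global minimizer. If one of the three were interior to the ball, then $Q$ would be positive semidefinite, $f$ would be convex, and every local minimizer would be global. So $x,y,z$ are distinct points of the unit sphere. They are therefore not collinear, and their plane cuts the sphere in a circle.

Parametrize this circle by the angle $\theta$. On it, $f$ is a trigonometric polynomial $p(\theta)$ of degree at most two, with local minima at $x,y,z$. These points divide the circle into three closed arcs. On each arc, $p$ attains its maximum at an interior point: if an endpoint is a maximizer, then, as it is also a local minimizer, $p$ is constant near it on the arc.

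Hence $p'$ has at least six zeros in $[0,2\pi)$. But $e^{2\mathrm i\theta}p'(\theta)$ is a polynomial of degree at most four in $e^{\mathrm i\theta}$, so it vanishes identically. Thus $p$ is constant, contradicting $f(x)<f(y)$. □
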